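# Convex hulls of greedy knapsack solutions and overlapping superincreasing knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the set of greedy solutions of an arbitrary bounded integer knapsack as the capacity runs from $0$ to $b$. Every superincreasing knapsack is such a set, and so is every intersection of $\le$-type superincreasing knapsacks whose supports are intervals. We determine the facets of the convex hull and separate over it with $O(n^2\log n)$ arithmetic operations. For the intersections, the maximum number of facets in dimension $n$ is exactly $n+\sum_{t=0}^{n-1}(n-t)C_t$, where $C_t$ is the $t$-th Catalan number. It is asymptotic to $n^m/m!$ when the number $m\ge2$ of knapsacks is fixed. The hulls of these intersections also have regular unimodular triangulations.

## 1. Introduction

Let $n$, $b$ and $(a_i,u_i)$, $i\in N:=\{1,\dots,n\}$, be positive integers. For an integer capacity $r\ge0$, the *greedy solution* $\theta(r)$ of the knapsack $\{x\in\mathbb Z^n: a^\top x\le r,\ 0\le x\le u\}$ is given by

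$$\theta_i(r):=\min\Big\{u_i,\ \Big\lfloor \frac{r-\sum_{k>i}a_k\theta_k(r)}{a_i}\Big\rfloor\Big\},\qquad i=n,\dots,1. \tag{1}$$

The knapsack is *superincreasing* if $\sum_{k<i}a_ku_k\le a_i$ for all $i$. In that case one greedy solution determines the whole knapsack polytope. The $0/1$ case is due to Laurent and Sassano [11]; see also Gillmann and Kaibel [7]. The general case is due to Gupte [8], and was also obtained by Adams, Belotti and Shen [1] and by Barbato, Grappe, Lacroix and Pira [2].

**Theorem 1** ([8]). *Let $K$ be a superincreasing knapsack with greedy solution $\theta$, and let $I$ be the support of $\theta$. Then $K$ consists of the integer points of $[0,u]$ that are lexicographically at most $\theta$. Its convex hull is described by the bounds and the packing inequalities*

$$x_j+\sum_{i\in I,\,i>j}\phi_j(i)(x_i-\theta_i)\le\theta_j\quad(j\in N),\qquad \phi_j(i)=u_j-\theta_j+\sum_{k\in I,\,j<k<i}\phi_j(k)(u_k-\theta_k). \tag{2}$$

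Replace the weights of $K$ by $\prod_{k<i}(u_k+1)$ and adjust the capacity. The set is unchanged, and its points become exactly the greedy solutions for capacities up to the new one. Theorem 1 is therefore a statement about a set of greedy solutions. In this form it raises a question that makes sense for all weights: *what is the convex hull of the greedy solutions of an arbitrary knapsack?*

**Definition 1** (Greedy set). The *greedy set* of $(a,u,b)$ is $G:=\{\theta(0),\theta(1),\dots,\theta(b)\}$. No growth, divisibility or ordering assumption is placed on $a$.

Few hulls of greedy sets appear to be known beyond Theorem 1. One example is Rispoli's Fibonacci polytopes [14], spanned by the $0/1$ vectors without $k$ consecutive ones. Work following [8] has treated one lexicographic constraint over a unimodular cone [3], and graded lexicographic orders [9]. All these polyhedra have $O(n)$ facets.

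A second motivation comes from intersections. Gupte proved that the convex hull operator distributes over superincreasing knapsacks with a common support and variable order. He also showed by an example that this can fail when the supports differ [8, §4]. Eldredge and Gupte [5] proposed the study of intersections of lexicographic sets taken under different permutations. We show that any intersection of $\le$-type superincreasing knapsacks supported on intervals of $N$ is a greedy set, so our description supplies all the missing inequalities for this class. Some condition on the supports is needed. Indeed, $x_i+x_k\le1$ is superincreasing for $0/1$ variables, so arbitrary supports give every stable set polytope.

Section 2 establishes our main tool: fixing the last coordinate in a weighted Minkowski sum of hulls of greedy sets gives another such sum. Section 3 introduces the *threshold inequalities*. Our first main result, Theorem 2, shows that they describe $\operatorname{conv}G$, identifies the facets among them, and separates them. Section 4 treats intersections. Our second main result, Theorem 3, gives the exact maximum number of facets that they can have.

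We write $e_i$ for the $i$-th unit vector, and $x_{\le i}$ and $x_{>i}$ for subvectors of $x$. The lexicographic order $\preccurlyeq$ compares the last coordinates first. A facet is *trivial* if it is defined by some $x_i\ge0$. Empty sums are $0$ and empty products are $1$.

## 2. Structure of $G$

For $r\in\mathbb Z_+$, let $G_i(r)\subset\mathbb Z^i$ be the greedy set for the items $1,\dots,i$ and the capacities $0,\dots,r$. Thus $G=G_n(b)$, the set $G_0(r)$ is a single point, and $G_i(r)$ grows with $r$. Put

$$d_i(r):=\min\{u_i,\lfloor r/a_i\rfloor\},\qquad \rho_i(r):=r-a_id_i(r),\qquad 
\sigma_i(r,q):=\begin{cases}a_i-1,&0\le q<d_i(r),\\ \rho_i(r),&q=d_i(r).\end{cases}$$

Among the capacities in $[0,r]$, those at which item $i$ is taken $q$ times form the interval $[qa_i,\ qa_i+\sigma_i(r,q)]$. Hence

$$G_i(r)=\bigcup_{q=0}^{d_i(r)}G_{i-1}(\sigma_i(r,q))\times\{q\}. \tag{3}$$

For a cost vector $c$, let $f_i(r):=\max\{\sum_{l\le i}c_lx_l: x\in G_i(r)\}$. This function is nondecreasing in $r$ and depends only on $c_1,\dots,c_i$. By (3),

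$$f_i(r)=\max_{0\le q\le d_i(r)}\big\{c_iq+f_{i-1}(\sigma_i(r,q))\big\},\qquad f_0=0. \tag{4}$$

The *residuals* of $x\in G$ are $r_n:=b$ and $r_{i-1}:=\sigma_i(r_i,x_i)$. The number $r_i$ is the largest capacity that can be left for items $1,\dots,i$ after the greedy algorithm has chosen $x_{>i}$. By (3), $G_i(r_i)\times\{x_{>i}\}\subseteq G$. Moreover, $x$ maximizes $c^\top x$ over $G$ if and only if every $x_i$ attains the maximum in (4) at $r=r_i$.

A number that occurs as $r_i$ for some $x\in G$ is a *residual of level $i$*. There are at most $n-i+1$ of them, because $r_{i-1}\in\{a_i-1,\rho_i(r_i)\}$. Only $q\in\{0,d_i(r)-1,d_i(r)\}$ matters in (4), so (4) optimizes over $G$ with $O(n^2)$ operations. A compact extended formulation follows in the standard way [13]. Our concern is the description in the original variables.

**Observation 1.** *The polytope $\operatorname{conv}G$ is full-dimensional if and only if no coordinate vanishes identically on $G$.*

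*Proof.* If $x\in G$ has $x_l>0$, then $G_l(r_l)$ contains $0$ and $e_l$. So $e_l$ is a difference of two points of $G$. The converse is clear. ∎

Deleting an item that is never taken does not affect the other coordinates. We therefore assume that no coordinate vanishes on $G$. The largest residual $b_i$ of level $i$ then satisfies

$$b_n=b,\qquad b_i\ge a_i,\qquad b_{i-1}=\max\{a_i-1,\ b_i-a_iu_i\}. \tag{5}$$

We next ask how many copies of item $i$ can be taken while keeping a residual of at least $\tau\in\mathbb Z_+$. Define

$$q_i(r,\tau):=\max\big(\{0\}\cup\{q: 1\le q\le d_i(r),\ \sigma_i(r,q)\ge\tau\}\big). \tag{6}$$

As $\tau$ grows from $0$, this number falls from $d_i(r)$ to $0$ in at most two jumps.

**Definition 2** (Thresholds). For a finite set $R\subset\mathbb Z_+$, let $T_i(R)$ be the set of $\tau$ such that $q_i(r,\tau)>q_i(r,\tau+1)$ for some $r\in R$. Explicitly, $T_i(R)$ consists of

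- the numbers $\rho_i(r)$ with $r\in R$ and $r\ge a_i$, and
- the number $a_i-1$, if some $r\in R$ has $d_i(r)\ge2$ and $\rho_i(r)<a_i$.

For $\tau\in T_i(R)$, put

$$R^\tau:=\{a_i-1\}\ \cup\ \{r\in R: r<a_i\}\ \cup\ \{\rho_i(r): r\in R,\ r\ge a_i,\ \rho_i(r)\ge\tau\}. \tag{7}$$

The next lemma gives a single cost $c_i$ that makes the choices (6) optimal for all capacities at once.

**Lemma 1.** *Let $c_1,\dots,c_{i-1}$ be arbitrary, let $\tau\in\mathbb Z_+$, and set*

$$c_i:=\max\{\Delta,\ \Delta/u_i\},\qquad\text{where }\ \Delta:=f_{i-1}(a_i-1)-f_{i-1}(\tau). \tag{8}$$

1. *For every $r$, both $q_i(r,\tau)$ and $q_i(r,\tau+1)$ attain the maximum in (4).*
2. *If $r\ge a_i$ and $f_{i-1}(\rho_i(r))<f_{i-1}(\tau)$, then $d_i(r)$ does not attain it.*

*Proof.* Write $f=f_{i-1}$, $d=d_i(r)$ and $\rho=\rho_i(r)$, and let $v(q)$ be the expression maximized in (4). We may assume $d\ge1$. Let $\tau'\in\{\tau,\tau+1\}$. If $\tau'\le\rho$, then $q_i(r,\tau')=d$ and $f(\rho)\ge f(\tau)$. If $\tau'>\rho$, then $q_i(r,\tau')<d$ and $f(\rho)\le f(\tau)$.

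*Case i: $\tau<a_i$.* Here $c_i=\Delta\ge0$. So $d-1$ is a best choice among $q<d$, and $v(d)-v(d-1)=f(\rho)-f(\tau)$. If $\rho<\tau'<a_i$, then $q_i(r,\tau')=d-1$. If $\rho<\tau'=a_i$, then $\tau=a_i-1$, so $c_i=0$ and all $q<d$ are equally good. Both claims follow.

*Case ii: $\tau\ge a_i$.* Here $c_i=\Delta/u_i\le0$. So $0$ is a best choice among $q<d$, and $q_i(r,\tau')=0$ whenever $\tau'>\rho$. If $\rho\ge a_i$, then $d=u_i$ and $v(d)-v(0)=f(\rho)-f(\tau)$, which gives both claims. If $\rho<a_i$, then $\tau'>\rho$ and

$$v(d)-v(0)=c_id+\big(f(\rho)-f(a_i-1)\big).$$

Both terms are nonpositive, and both vanish only if $f(\rho)=f(a_i-1)=f(\tau)$. Again both claims follow. ∎

For weights $\mu:R\to\mathbb R_+$, define a Minkowski sum and two numbers by

$$P_i(\mu):=\sum_{r\in R}\mu(r)\operatorname{conv}G_i(r),\qquad Q_i(\mu,\tau):=\sum_{r\in R}\mu(r)q_i(r,\tau),\qquad D_i(\mu):=\sum_{r\in R}\mu(r)d_i(r).$$

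If $T_i(R)\ne\emptyset$, the intervals $J_i(\mu,\tau):=[Q_i(\mu,\tau+1),\,Q_i(\mu,\tau)]$ with $\tau\in T_i(R)$ cover $[0,D_i(\mu)]$. If $\mu$ is positive on $R$, each of them has positive length.

**Lemma 2** (Slices). *Let $\tau\in T_i(R)$, $\lambda\in[0,1]$ and $t=\lambda Q_i(\mu,\tau)+(1-\lambda)Q_i(\mu,\tau+1)$. Form $\mu'$ by moving, for each $r\in R$, the weight $\lambda\mu(r)$ to $\sigma_i(r,q_i(r,\tau))$ and the weight $(1-\lambda)\mu(r)$ to $\sigma_i(r,q_i(r,\tau+1))$.*

1. *The weights $\mu'$ are supported on $R^\tau$. They are positive on all of $R^\tau$ if $\mu$ is positive on $R$ and $0<\lambda<1$.*
2. *If $c_i$ is given by (8), then*
$$\sum_r\mu(r)f_i(r)=c_it+\sum_r\mu'(r)f_{i-1}(r). \tag{9}$$
3. *We have $\{y:(y,t)\in P_i(\mu)\}=P_{i-1}(\mu')$.*

*Proof.* For $\tau'\in\{\tau,\tau+1\}$, the destination $\sigma_i(r,q_i(r,\tau'))$ is $r$ if $r<a_i$. It is $\rho_i(r)$ if $r\ge a_i$ and $\rho_i(r)\ge\tau'$. Otherwise it is $a_i-1$, and this last case does occur because $\tau$ is a threshold. So the set of destinations is $R^\tau$, which proves the first part. The second part is a weighted sum of the equalities given by Lemma 1(1).

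In the third part, the inclusion $\supseteq$ follows by adding up the inclusions

$$\operatorname{conv}G_{i-1}(\sigma_i(r,q))\times\{q\}\subseteq\operatorname{conv}G_i(r)$$

with the weights that define $\mu'$. Conversely, let $(y,t)\in P_i(\mu)$. Take any $c_1,\dots,c_{i-1}$ and define $c_i$ by (8). Then $\sum_{l<i}c_ly_l+c_it\le\sum_r\mu(r)f_i(r)$, and (9) gives

$$\sum_{l<i}c_ly_l\le\sum_r\mu'(r)f_{i-1}(r).$$

The right side is the support function of $P_{i-1}(\mu')$. Hence $y\in P_{i-1}(\mu')$. ∎

## 3. Facets and convex hull

Each of our inequalities is built in two passes. Thresholds are chosen from item $n$ downwards. Coefficients are then computed upwards, in the manner of sequential lifting.

**Definition 3** (Threshold inequalities). A *threshold sequence ending at $j\in N$* is a sequence $(\tau_n,\dots,\tau_{j+1})$ such that

$$R_n:=\{b\},\qquad \tau_i\in T_i(R_i),\qquad R_{i-1}:=R_i^{\tau_i}\qquad(i=n,\dots,j+1).$$

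It is empty when $j=n$. Put $c_l=0$ for $l<j$ and $c_j=1$. For $i=j+1,\dots,n$, define $c_i$ by (8) with $\tau=\tau_i$. The *threshold inequality* of the sequence is

$$x_j+\sum_{i>j}c_ix_i\le f_n(b). \tag{10}$$

The sequence is *reduced* if $f_{i-1}(\tau)<f_{i-1}(\tau_i)$ for all $i>j$ and all $\tau\in T_i(R_i)$ with $\tau<\tau_i$.

Inequality (10) is valid for $G$ by the definition of $f_n$. Every element of $R_i$ is a residual of level $i$.

We also have $b_i\in R_i$ for all $i\ge j$. Indeed, suppose that $b_i\in R_i$. By (5), either $b_{i-1}=a_i-1$, or $b_{i-1}=\rho_i(b_i)$ is the largest threshold. In both cases $b_{i-1}\in R_{i-1}$. Since $b_i\ge a_i$, the set $T_i(R_i)$ is never empty.

**Example 1.** Let $a=(1,5,19)$, $u=(4,3,2)$ and $b=50$. Then $T_3(R_3)=\{12,18\}$. The choice $\tau_3=18$ gives $R_2=\{18\}$ and $T_2(R_2)=\{3,4\}$. The choice $\tau_3=12$ gives $R_2=\{12,18\}$ and $T_2(R_2)=\{2,3,4\}$. The threshold inequalities are as follows.

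| $j$ | sequence | inequality |
|---|---|---|
| 3 | empty | $x_3\le2$ |
| 2 | $(18)$ | $x_2\le3$ |
| 2 | $(12)$ | $x_2+x_3\le4$ |
| 1 | $(18,4)$ or $(12,4)$ | $x_1\le4$ |
| 1 | $(18,3)$ | $x_1+x_2\le6$ |
| 1 | $(12,3)$ | $x_1+x_2+x_3\le7$ |
| 1 | $(12,2)$ | $x_1+2x_2+3x_3\le12$ |

Negative coefficients can also occur. For $a=(2,3,4)$, $u=(1,1,1)$ and $b=9$, the sequence $(5,0)$ gives $x_1+x_2-x_3\le1$. ⋄

**Proposition 1.** *Every threshold inequality comes from exactly one reduced sequence.*

*Proof.* Formula (8) makes $c_i$ a strictly decreasing function of $f_{i-1}(\tau_i)$. So $c$ determines $j$ and all the values $f_{i-1}(\tau_i)$. In a reduced sequence, $\tau_i$ is the least element of $T_i(R_i)$ having the required value. Uniqueness follows by downward induction on $i$.

For existence, start from any sequence and keep its functions $f_i$ fixed. Put $R'_n=\{b\}$. For $i=n,\dots,j+1$, let $\tau'_i$ be the least element of $T_i(R'_i)$ with $f_{i-1}(\tau'_i)=f_{i-1}(\tau_i)$, and define $R'_{i-1}$ by (7). If $R'_i\supseteq R_i$, then $\tau_i\in T_i(R'_i)$. Hence $\tau'_i$ exists, $\tau'_i\le\tau_i$, and $R'_{i-1}\supseteq R_{i-1}$. By upward induction the new sequence has the same coefficients as the old one, and so it is reduced. ∎

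We say that $x_{>j}$ *follows* a threshold sequence if the following procedure succeeds. Start with $\mu_n(b)=1$. For $i=n,\dots,j+1$, require $x_i\in J_i(\mu_i,\tau_i)$, and obtain $\mu_{i-1}$ from Lemma 2 with $t=x_i$. Adding the identities (9) and using $f_j(r)=d_j(r)$ then gives

$$f_n(b)-c^\top x=D_j(\mu_j)-x_j. \tag{11}$$

Let $U\subseteq\mathbb R^{n-j}$ be the set of $x_{>j}$ that follow the sequence with every $x_i$ in the interior of its interval. By Lemma 2(1) and downward induction, each $\mu_i$ is then positive on $R_i$ and continuous in $x_{>i}$. So each interval has positive length and continuous endpoints. Hence $U$ is nonempty and open.

**Observation 2.** *If $|R_k|=1$ for some $k\ge j$, then $c_i=0$ for all $i>k$.*

*Proof.* The total weight is always $1$, so $\mu_k$ does not depend on $x$. Hence $\mu_j$ depends only on $x_{j+1},\dots,x_k$. By (11), the same holds for $\sum_{i>j}c_ix_i$ on the open set $U$. ∎

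**Proposition 2** (Facets). *For a threshold sequence ending at $j$, let $\rho^*:=\max\{\rho_j(r):r\in R_j\}$. Consider the condition*

$$\text{no coordinate vanishes identically on }G_{j-1}(\rho^*), \tag{F}$$

*which is vacuous for $j=1$. If (F) holds, then (10) defines a facet of $\operatorname{conv}G$. For a reduced sequence, (F) is also necessary.*

*Proof.* Let $F$ be the face defined by (10). For $x_{>j}\in U$, equation (3), Lemma 2(3) and (11) show that $F$ contains

$$\Big(\sum_{r\in R_j}\mu_j(r)\operatorname{conv}G_{j-1}(\rho_j(r))\Big)\times\{D_j(\mu_j)\}\times\{x_{>j}\}.$$

Under (F), the first factor has dimension $j-1$, by Observation 1 and the positivity of $\mu_j$. Thus the projection of $F$ to the coordinates $x_{>j}$ has an image of dimension $n-j$ and a fiber of dimension at least $j-1$. Therefore $\dim F=n-1$.

Now let the sequence be reduced, and let $x\in G\cap F$ have residuals $r_i$. We claim that $r_i\in R_i$ for all $i\ge j$. Suppose that $r_i\in R_i$ but $r_{i-1}\notin R_{i-1}$ for some $i>j$. By (7), we have $r_i\ge a_i$, $x_i=d_i(r_i)$ and $\rho_i(r_i)<\tau_i$. Since $\rho_i(r_i)\in T_i(R_i)$ and the sequence is reduced, $f_{i-1}(\rho_i(r_i))<f_{i-1}(\tau_i)$. By Lemma 1(2), this contradicts the optimality of $x$.

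So $r_j\in R_j$. Since $c_j=1$ and $f_{j-1}=0$, optimality forces $x_j=d_j(r_j)$. Hence $x_{\le j-1}\in G_{j-1}(\rho^*)$. If (F) fails, then $F$ lies in a hyperplane $x_l=0$ with $l<j$, as well as in the hyperplane of (10). In that case $F$ is not a facet. ∎

We can now prove our first main result.

**Theorem 2.** *For arbitrary weights and upper bounds,*

$$\operatorname{conv}G=\{x\in\mathbb R^n_+:\ x\text{ satisfies all threshold inequalities}\}.$$

*The nontrivial facets are in bijection with the reduced threshold sequences that satisfy (F). With $O(n^2\log n)$ arithmetic operations, one can decide whether a given point lies in $\operatorname{conv}G$ and, if it does not, find a violated inequality of this description.*

*Proof.* Let $x\ge0$. Starting from $R_n=\{b\}$ and $\mu_n(b)=1$, we build a threshold sequence that $x$ follows. At level $i$, if $x_i\le D_i(\mu_i)$, choose $\tau_i\in T_i(R_i)$ with $x_i\in J_i(\mu_i,\tau_i)$ and pass to $\mu_{i-1}$. By Lemma 2(3), at every level reached we have

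$$x\in\operatorname{conv}G\iff x_{\le i}\in P_i(\mu_i).$$

If the procedure reaches level $0$, then $x\in\operatorname{conv}G$. Otherwise it stops at some $j$ with $x_j>D_j(\mu_j)$. By (11), $x$ then violates the inequality of $(\tau_n,\dots,\tau_{j+1})$. This proves the description.

The polytope is full-dimensional, and the first nonzero coefficient in (10) is $1$. Hence distinct threshold inequalities cannot define the same facet, and none defines a trivial facet. The bijection now follows from Propositions 1 and 2.

Finally, $|R_i|\le n$, and each function $q_i(r,\cdot)$ has at most two jumps. Sorting these jumps gives $\tau_i$ and $\mu_{i-1}$ with $O(n\log n)$ operations. The coefficients and right side of (10) require the values of $f_i$ only at residuals of level $i$. By (4), they take $O(n^2)$ further operations. ∎

### 3.1. Applications of Theorem 2

**Superincreasing knapsacks.** Take $a_i=\prod_{k<i}(u_k+1)$ and $b=a^\top\theta$, where $0\le\theta\le u$ and $\theta_n\ge1$. The only residuals of level $i<n$ are $a_{i+1}-1$ and $\beta_i:=\sum_{l\le i}a_l\theta_l$.

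Consider the sequence with $\tau_i=\beta_{i-1}$ when $\theta_i\ge1$, and $\tau_i=a_i-1$ otherwise. Lemma 1 gives $f_i(\beta_i)=\sum_{l\le i}c_l\theta_l$. So for $i>j$ we have $c_i=\sum_{l<i}c_l(u_l-\theta_l)$ when $\theta_i\ge1$, and $c_i=0$ otherwise. This is the packing inequality (2). Every other sequence ending at $j$ has $R_j=\{a_{j+1}-1\}$ and gives $x_j\le u_j$, by Observation 2. We recover the description in Theorem 1.

**Ostrowski expansions.** Let $a_0=a_1=1$, $a_{i+1}=u_ia_i+a_{i-1}$ and $b=a_{n+1}-1$. Then $R_i\subseteq\{a_{i+1}-1,\,a_i-1\}$. The only possible thresholds are $a_{i-1}-1$ and $a_i-1$, and the latter makes $R_{i-1}$ a singleton. By Observation 2, it suffices to take $\tau_i=a_{i-1}-1$ for $j<i\le k$, with $c_i=0$ for $i>k$.

Put $F_i:=f_i(a_{i+1}-1)$, so that $F_{j-1}=0$ and $F_j=u_j$. For $j<i\le k$, equations (8) and (4) give $c_i=F_{i-1}-F_{i-2}$ and $F_i=F_{i-1}+(u_i-1)c_i$. Hence $\operatorname{conv}G$ is described by $x\ge0$ and

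$$x_j+\sum_{i=j+1}^k\psi_j(i)x_i\le\sum_{i=j+1}^{k+1}\psi_j(i)\quad(1\le j\le k\le n),\qquad \psi_j(i):=u_j\prod_{l=j+1}^{i-1}(u_l-1).$$

**Unimodular triangulations.** A lattice triangulation is *unimodular* if the vertices of each maximal simplex form an affine basis of $\mathbb Z^n$. If a polytope $P$ has such a triangulation, then for every positive integer $k$, each integer point of $kP$ is a sum of $k$ integer points of $P$; see [10].

**Proposition 3.** *Suppose that every $i\in N$ satisfies $u_i=1$ or $b_i<(u_i+1)a_i$. Then $\operatorname{conv}G$ has a regular unimodular triangulation with vertex set $G$.*

*Proof.* If $b_i<(u_i+1)a_i$, then every threshold at level $i$ is less than $a_i$. So under the hypothesis, (8) always gives $c_i=\Delta$, and all threshold inequalities are integral. The hypothesis persists when $b$ decreases and unused items are deleted.

We use induction on $b$. Let $y=\theta(b)$ and $G'=G_n(b-1)$. We may assume $y\notin G'$. Since $y$ is the lexicographically largest point of $G$, it lies outside $\operatorname{conv}G'$. Let $p$ be the smallest index with $y_p>0$. By (3),

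$$G_{p-1}(a_p-1)\times\{(y_p-1,\,y_{>p})\}\subseteq G\setminus\{y\}=G'. \tag{12}$$

In particular, $y-e_p\in G'$. If a coordinate vanishes on $G'$, it must therefore be $x_p$, and $y_p=1$. Then $\operatorname{conv}G$ is a pyramid of height one over $\operatorname{conv}G'$. Coning over the triangulation of the base gives the result.

Otherwise, apply Theorem 2 to $G'$. A facet of $\operatorname{conv}G'$ visible from $y$ is nontrivial, so it is defined by a threshold inequality $c^\top x\le\beta$ whose sequence ends at some $j$. By (12),

$$c^\top y-\beta\le c_p-f_{p-1}(a_p-1).$$

The right side is $0$ if $p<j$, is $1$ if $p=j$, and is $-f_{p-1}(\tau_p)\le0$ if $p>j$. So $y$ has lattice distance one from every visible facet. Joining $y$ to the simplices in those facets therefore keeps the triangulation unimodular. This is the placing operation, which preserves regularity [4, §4.3]. ∎

Proposition 3 covers the greedy sets of all $0/1$ knapsacks, and all the sets of the next section. The latter are down-closed. Hence a cutting stock problem with such a set of patterns has the integer round-up property, which Marcotte [12] proved for divisible weights.

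## 4. Intersection of knapsacks

Fix a box $[0,u]$. An *interval knapsack* is a constraint $\sum_{i=l}^kw_ix_i\le w_0$ with positive weights such that $\sum_{i=l}^{p-1}w_iu_i\le w_p$ for $l<p\le k$. We call $k$ its *leading index*. An *intersection of $m$ interval knapsacks* is the set of integer points of the box that satisfy $m$ such constraints. The intervals and weights of different constraints are unrelated. We assume that the set contains all unit vectors, since otherwise a variable can be deleted.

For integers $1=a_1<a_2<\dots<a_{n+1}$, consider the *numeration set*

$$G(a):=\Big\{x\in\mathbb Z^n_+:\ \sum_{i\le k}a_ix_i<a_{k+1}\ \text{ for all }k\in N\Big\}.$$

It consists of the greedy expansions of $0,\dots,a_{n+1}-1$ [6]. Thus it is the greedy set with $b=a_{n+1}-1$ and $u_i=\lceil a_{i+1}/a_i\rceil-1$. Here $b_i=a_{i+1}-1<(u_i+1)a_i$, so every residual $r$ of level $i$ has $d_i(r)=\lfloor r/a_i\rfloor$ and $\rho_i(r)=r\bmod a_i$. We call $k\in N$ a *break* if $a_k\nmid a_{k+1}$. The index $1$ is never a break.

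**Proposition 4.** *The intersections of at most $m$ interval knapsacks are exactly the numeration sets with at most $m$ breaks.*

*Proof.* Suppose that $X_{k-1}\subset\mathbb Z^{k-1}$ has $a_k$ points, and that $\sum_{i<k}a_ix_i$ is the position of $x$ in its lexicographic order, counted from $0$. Then $\sum_{i\le k}a_ix_i$ is the position of $x$ in $X_{k-1}\times\mathbb Z_+$.

By induction, the numeration sets are exactly the sets $X_n$ obtained as follows. For $k=1,\dots,n$, choose a finite initial segment $X_k$ of $X_{k-1}\times\mathbb Z_+$ that contains $e_k$, and put $a_{k+1}=|X_k|$. The index $k$ is not a break exactly when $X_k$ has the form $X_{k-1}\times\{0,\dots,u_k\}$.

Given an intersection, let $X_k$ be the set of integer points of $[0,u_{\le k}]$ that satisfy the constraints with leading index at most $k$. The left side of a constraint with leading index $k$ is nondecreasing along the lexicographic order on this box, by the superincreasing condition. So $X_k$ is an initial segment of $X_{k-1}\times\mathbb Z_+$, and only leading indices can be breaks.

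Conversely, let $\theta^k$ be the last point of $X_k$, and put $u_k=\theta^k_k$. Then $X_n$ is cut out of the box by the conditions $x_{\le k}\preccurlyeq\theta^k$, one for each break $k$. Each is an interval knapsack with weights $w_i=\prod_{l<i}(u_l+1)$. ∎

**Example 1** (continued). The set $G(1,5,19,51)$ is cut out of the box with $u=(4,3,2)$ by $x_1+5x_2\le18$ and $x_1+5x_2+20x_3\le52$. Apart from bounds, the packing inequalities of these two knapsacks are

$$x_1+x_2\le6,\qquad x_2+x_3\le4,\qquad x_1+2x_2+4x_3\le14.$$

The point $(4,2,\tfrac32)$ satisfies all three, but violates the last two inequalities in the table. ⋄

The $m$ individual hulls have only $O(mn)$ facets in total. Our second main result shows how many the hull of the intersection can have. For $S\subseteq\{2,\dots,n\}$ and $j\le k$, let $W_S(j,k)$ be the number of vectors $(z_{j+1},\dots,z_k)\in\mathbb Z_+^{k-j}$ such that

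$$z_i+\dots+z_k<|S\cap[i,k]|\qquad\text{for all }j<i\le k. \tag{13}$$

In particular, $W_S(j,j)=1$.

**Theorem 3.** *Among the numeration sets in $\mathbb Z^n$ whose set of breaks is $S$, the maximum number of facets of the convex hull is exactly*

$$n+\sum_{1\le j\le k\le n}W_S(j,k).$$

*Consequently:*

1. *Over all intersections of interval knapsacks, the maximum is*
$$n+\sum_{t=0}^{n-1}(n-t)C_t=\Theta(4^n/n^{3/2}),\qquad C_t=\frac1{t+1}\binom{2t}{t}.$$
2. *Over intersections of at most $m$ interval knapsacks, where $1\le m<n$, the maximum lies between $\binom{n-1}{m}$ and $2n+\binom{n+m}{m}-m-1$. For fixed $m\ge2$, it is $(1+o(1))\,n^m/m!$.*

For $n=1,\dots,6$, the numbers in the first part are $2,5,10,20,44,110$. We prove the upper bound in §4.1, attain it in §4.2, and evaluate the sums in §4.3.

### 4.1. The upper bound

**Lemma 3.** *A numeration set with breaks $S$ has at most $\sum_{j\le k}W_S(j,k)$ distinct threshold inequalities.*

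*Proof.* Take a threshold sequence ending at $j$. Let $k\ge j$ be the smallest index with $|R_k|=1$, so that $R_k=\{a_{k+1}-1\}$. By Observation 2, the inequality is determined by $j$, $k$ and $\tau_k,\dots,\tau_{j+1}$. Let $z_i$ be the number of elements of $T_i(R_i)$ that are smaller than $\tau_i$. Starting from $R_k$, the numbers $z_k,\dots,z_{j+1}$ determine these thresholds one at a time. It remains to verify (13).

Call $r\in R_i$ *discarded* if $r\ge a_i$ and $\rho_i(r)<\tau_i$. All thresholds are at most $a_i-1$, so each threshold below $\tau_i$ is the remainder of a discarded element. Hence at least $z_i$ elements are discarded.

The set $R_{i-1}$ consists of $a_i-1$ and the remainders of the elements that are not discarded. If $i\notin S$, then $a_i-1$ is already the remainder of $a_{i+1}-1\in R_i$, which is not discarded. Writing $\chi_i=1$ for $i\in S$ and $\chi_i=0$ otherwise, we obtain

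$$|R_{i-1}|\le|R_i|+\chi_i-z_i. \tag{14}$$

For $j<i\le k$, the minimality of $k$ now gives

$$2\le|R_{i-1}|\le1+|S\cap[i,k]|-(z_i+\dots+z_k),$$

which is (13). ∎

### 4.2. An extremal family

Given $S\subseteq\{2,\dots,n\}$, put $u_k:=n+2-k$, $a_1:=1$, $A_k:=a_1+\dots+a_k$, and

$$a_{k+1}:=\begin{cases}u_kA_k+1,&k\in S,\\ (u_k+1)a_k,&k\notin S.\end{cases} \tag{15}$$

The set $G(1,5,19,51)$ of Example 1 is the case $n=3$, $S=\{2,3\}$.

**Lemma 4.** *The numeration set given by (15) has breaks $S$, and its hull has at least $\sum_{j\le k}W_S(j,k)$ nontrivial facets.*

*Proof.* We first note that $a_{i+1}-1\ge u_iA_i$ for all $i$. This is an equality for $i\in S$. For $i\notin S$, it follows by induction from $a_{i+1}-1=u_ia_i+(a_i-1)$, since the $u_i$ decrease.

By downward induction, the residuals of level $i$ are the following, shown with their quotients and remainders on division by $a_i$.

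| residual | quotient | remainder |
|---|---|---|
| $a_{i+1}-1$ | $u_i$ | $u_iA_{i-1}$ if $i\in S$, and $a_i-1$ otherwise |
| $u_kA_i$, for $k\in S$ and $k>i$ | $u_k$ | $u_kA_{i-1}$ |

For $i\ge2$ we have $0<u_iA_{i-1}<a_i-1$. So the set of breaks is $S$. All quotients are at least $2$, and they increase strictly with the residual. For $i\ge2$, the remainders increase strictly as well.

Thus, in any threshold sequence, $T_i(R_i)$ contains $a_i-1$ and has exactly $|R_i|+\chi_i$ elements for $i\ge2$. Also, $R_{i-1}$ consists of the thresholds that are at least $\tau_i$. In particular, (14) is an equality.

Now fix $j\le k$ and a vector $z$ satisfying (13). For $i>k$, take $\tau_i=a_i-1$, so that $|R_k|=1$. For $i=k,\dots,j+1$, let $\tau_i$ be the $(z_i+1)$-th smallest element of $T_i(R_i)$. By (13) and equality in (14), this element exists and is not the largest. Hence $\tau_i<a_i-1$.

The resulting inequality defines a facet. Indeed, for $j\ge2$ the residual $a_{j+1}-1\in R_j$ gives $\rho^*\ge u_jA_{j-1}\ge a_{j-1}$. So $G_{j-1}(\rho^*)$ contains all unit vectors, and Proposition 2 applies.

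*Claim. For $j\le i\le k$, we have $c_i>0$, and $f_i$ is strictly increasing on the residuals of level $i$.*

For $i=j$, this holds because $c_j=1$ and $f_j=d_j$. Suppose that it holds for $i-1$. Since $\tau_i<a_i-1$, formula (8) gives $c_i>0$. By (4),

$$f_i(r)=c_i\big(d_i(r)-1\big)+\max\big\{f_{i-1}(a_i-1),\ c_i+f_{i-1}(\rho_i(r))\big\}.$$

On the residuals of level $i$, the first term is strictly increasing and the second is nondecreasing. ⋄

By the claim and Observation 2, the support of $c$ is $\{j,\dots,k\}$. So $c$ determines $j$ and $k$. For $j<i\le k$, it also determines $f_{i-1}(\tau_i)$, hence $\tau_i$ by the claim, and hence $z_i$. Distinct triples $(j,k,z)$ therefore give distinct facets. ∎

### 4.3. Counting the facets

*Proof of Theorem 3.* A numeration set contains $0$ and all unit vectors, so its hull has $n$ trivial facets. Theorem 2 and Lemmas 3 and 4 give the formula for a prescribed $S$. By Proposition 4, it remains to maximize this formula over $S$.

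The numbers $W_S(j,k)$ are nondecreasing in $S$. For $S=\{2,\dots,n\}$ and $t=k-j$, pass to the partial sums $s_l=z_k+\dots+z_{k-l+1}$. Then (13) says that $0\le s_1\le\dots\le s_t$ and $s_l\le l-1$ for all $l$. These sequences encode lattice paths that do not cross the diagonal, and there are $C_t$ of them. There are $n-t$ pairs with $k-j=t$, which proves the first part.

Now let $|S|\le m$. For $j<k$, we have $W_S(j,k)=0$ unless $k\in S$. If $k$ is the $p$-th smallest element of $S$, then the entries of $z$ sum to at most $p-1$. Hence

$$\sum_{j<k}W_S(j,k)\le\sum_{t=1}^{n-1}\binom{t+p-1}{p-1}=\binom{n+p-1}{p}-1.$$

Summing over $p\le m$ gives $\binom{n+m}{m}-m-1$. The trivial facets and the terms with $j=k$ add $2n$.

For the lower bound, take $S=\{n-m+1,\dots,n\}$, $k=n$ and $j\le n-m$. Set $z_i=0$ for $i\in S$, and let the other entries have sum at most $m-1$. All these vectors satisfy (13), and their number is

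$$\sum_{j=1}^{n-m}\binom{n-j-1}{m-1}=\binom{n-1}{m}.\qquad ∎$$

## 5. Discussion

The greedy solutions of any bounded knapsack have a convex hull with an explicit description and a fast separation algorithm. The superincreasing condition is needed for neither. Its effect is to leave at most two residuals at each level and a linear number of facets. When several superincreasing knapsacks overlap, each break can add a residual, and the facets record the levels at which residuals are discarded. This is the source of the Catalan numbers. Theorem 3 concerns numeration sets; we have not determined the maximum number of facets for general greedy sets, whose inequalities may have negative coefficients.

**Two-sided capacity ranges.** The distributive property of [8] does not extend to general weights. Take $a=(1,2,4,7)$ and $u=(1,1,1,1)$. Then

$$\theta(5)+\theta(10)+\theta(11)=\theta(6)+\theta(8)+\theta(12)=(2,1,2,2).$$

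So $\frac13(2,1,2,2)$ lies in both $\operatorname{conv}\{\theta(r):r\le11\}$ and $\operatorname{conv}\{\theta(r):r\ge6\}$. It violates $x_1+x_3\le1$, which holds for $\theta(6),\dots,\theta(11)$. Lemma 1 uses the fact that the sets $G_i(r)$ are nested, and this is lost when the capacity is also bounded below. We leave the description of the two-sided hull open.
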